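\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\eps}{\varepsilon}

\title{Quantization threshold of the federated primal dual\\ fixed point algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

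\begin{abstract}
The federated primal dual fixed point algorithm (FPDFP) of Zhu, Liang and Zhang minimizes $f(x)+g(Bx)$ with clients that upload a quantized primal increment and a quantized dual variable. Its analysis assumes bounded dual iterates, which is not guaranteed when $g$ encodes a constraint. We ask how fine the quantizer must be for FPDFP to converge for every closed convex $g$. Let $q$ be the relative variance of the quantizer, $n$ the number of participating clients, and $t$ the smallest eigenvalue of $\lambda BB^T$, where $\lambda$ is the dual step parameter. If only the dual variable is quantized, the exact threshold is $q/n=t(4-3t)/(2(1-t)^2)$. Below it the mean square error is $O(1/k)$ for every $g$, and above it the error can grow exponentially. If both messages are quantized, the threshold is $2t(1+O(t))$. When $t=0$, no quantization level suffices: with redundant linear constraints and generic data, FPDFP with the standard low precision quantizer almost surely fails to converge to the solution.
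\end{abstract}

\noindent\textbf{Key words.} Federated learning, primal dual fixed point method, quantization, mean square stability, redundant constraints.

\section{Introduction}
In federated learning a server fits one model to data that remain with $N$ clients \cite{FedAvg}. Many models in imaging and statistics lead to the problem
\begin{equation}\label{pb}
\min_{x\in\R^d}\ f(x)+g(Bx),\qquad f=\frac1N\sum_{i=1}^N f^{(i)}.
\end{equation}
Here $f^{(i)}$ is the average of finitely many continuously differentiable losses held by client $i$, the matrix $B\in\R^{m\times d}$ is nonzero, and $g$ is proper, closed and convex. Uploads are expensive, so they are usually quantized \cite{Fedpaq}. A standard choice is the following. All unmarked norms are Euclidean.

\begin{definition}[low precision quantizer \cite{QSGD}]
Let $s\ge1$ be an integer and put $Q_s(0)=0$. For $y\ne0$, the vector $Q_s(y)$ is obtained by rounding the entries of $y$ independently to neighboring multiples of $\nm y/s$. Entry $j$ is rounded up with probability $\pi_j(y)$, the fractional part of $sy_j/\nm y$, and down otherwise.
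\end{definition}

This quantizer is unbiased, and for $y\in\R^m$
\begin{equation}\label{Qs}
\operatorname{Var}Q_s(y)_j=\frac{\nm y^2}{s^2}\pi_j(y)(1-\pi_j(y)),\quad
\E\nm{Q_s(y)-y}^2\le\frac{m}{4s^2}\nm y^2,\quad \nm{Q_s(y)}\le\sqrt m\,\nm y .
\end{equation}

The primal dual fixed point method (PDFP) \cite{PDFP,LV,PAPC} solves \eqref{pb} using $\nabla f$, $B$, $B^T$ and the proximity operator of the conjugate $g^*$. It converges for all $B$ and $g$, provided that a saddle point exists. Zhu, Liang and Zhang \cite{FPDFP}, building on \cite{SPDFP}, introduced a quantized federated version, FPDFP. For strongly convex $f$ and $B$ of full row rank they proved an $O(1/k)$ rate, with no restriction on the quantizer. All their convergence results assume that the dual iterates are uniformly bounded. This is automatic when $g$ is Lipschitz, but not when $g$ encodes a constraint. They also report that their tomography experiment converges only if the quantization variance is below a threshold \cite[Section 4.2]{FPDFP}, although no threshold appears in their theorems.

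FPDFP has an unusual feature: it quantizes the \emph{increment} of the primal variable, but the dual variable \emph{itself}. A decreasing step size does not damp the resulting error. This suggests our question.
\begin{quote}
\emph{How fine must the quantizer be for FPDFP to converge, like PDFP, for every convex $g$?}
\end{quote}

The closest general theory concerns fixed point methods with compressed iterates \cite{GDCI,Chraibi}. It gives convergence to a neighborhood of the solution when the quantization variance is small compared with the contraction gap of the iteration. For FPDFP this gap tends to zero with the step size, so that theory does not apply. Methods that compress differences \cite{DIANA,RandProx,BiCoLoR} avoid the issue. In particular, RandProx handles linear constraints with no rank condition \cite[Theorem 4]{RandProx}. Primal dual dynamics with sampled constraints can fail because of a bias \cite{Liu}, but in our negative results the updates are unbiased. To our knowledge no necessary condition for the convergence of FPDFP was known, nor a sufficient one without bounded duals. Our contributions are as follows.

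\begin{itemize}
\item We prove the $O(1/k)$ rate and almost sure convergence for every closed convex $g$, under an explicit bound on the quantization variance (Theorem \ref{thm:conv}).
\item We show that this bound is exact if only the dual variable is quantized, or if $BB^T$ is a multiple of the identity. In these cases linear equality constraints are the worst case among all convex $g$. If both messages are quantized, the bound is asymptotically exact for ill-conditioned $B$ (Theorem \ref{thm:sharp} and Corollary \ref{cor:threshold}).
\item We show that for redundant linear constraints and generic data, FPDFP with $Q_s$ fails almost surely, for every $s$ and every participation number (Theorem \ref{thm:fail}). One redundant constraint is enough. Quantizing the dual increment instead removes this obstruction (Proposition \ref{prop:inc}).
\end{itemize}

The sharp constant comes from adding a Moreau envelope to the usual Lyapunov function of PDFP. This is in the spirit of Popov and Zames--Falb arguments \cite{LRP} and of envelope functions for splitting methods \cite{DRE}. Dividing the primal error by the step size is standard for accelerated splitting \cite{CMR}. The failure result rests on noise accumulating along a conserved direction, an effect known in average consensus \cite{XBK}, and uses submartingale test functions as in \cite{MPW}. In FPDFP the accumulated noise also coarsens the quantization grid, and in this way it reaches the primal variable.

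\paragraph{Paper organization.} Section \ref{sec:alg} recalls the algorithm. Section \ref{sec:analysis} contains the main results and Section \ref{sec:ex} gives examples. The lemmas are proved in Section \ref{sec:app}.

\section{Algorithm}\label{sec:alg}
Algorithm \ref{alg} is FPDFP. We allow different quantizers $Q_x$ and $Q_v$ for the two messages. In \cite{FPDFP} both are $Q_s$. We write $\rho_{\min}$ and $\rho_{\max}$ for the extreme eigenvalues of a symmetric matrix.

\begin{algorithm}[ht]
\caption{FPDFP \cite{FPDFP}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\R^d$, $v_0\in\R^m$, step sizes $\gamma_k>0$, $0<\lambda\le1/\rho_{\max}(BB^T)$, participation number $n$.
\FOR{$k=0,1,2,\dots$}
\STATE The server draws a uniformly random set $\mathcal S_k$ of $n$ clients and sends them $x_k,v_k$.
\FOR{$i\in\mathcal S_k$}
\STATE Compute the gradient $\tilde\nabla f^{(i)}(x_k)$ of a uniformly random mini-batch of fixed size.
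\STATE $x^{(i)}_{k+1/2}=x_k-\gamma_k\tilde\nabla f^{(i)}(x_k)$
\STATE $v^{(i)}_{k+1}=\Prox_{\frac{\lambda}{\gamma_k}g^*}\big(\frac{\lambda}{\gamma_k}Bx^{(i)}_{k+1/2}+(I-\lambda BB^T)v_k\big)$
\STATE $x^{(i)}_{k+1}=x^{(i)}_{k+1/2}-\gamma_kB^Tv^{(i)}_{k+1}$
\ENDFOR
\STATE $x_{k+1}=x_k+\frac1n\sum_{i\in\mathcal S_k}Q_x(x^{(i)}_{k+1}-x_k)$ and $v_{k+1}=\frac1n\sum_{i\in\mathcal S_k}Q_v(v^{(i)}_{k+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The dual step $\lambda/\gamma_k$ grows as $\gamma_k$ decreases. In the variables $(x_k-x^*)/\gamma_k$ and $v_k$, where $x^*$ is the solution, the step size drops out of the iteration to leading order. The quantizers act on this iteration as multiplicative noise of constant strength. This is why our thresholds involve neither $\gamma_k$ nor $f$.
\end{remark}

\begin{remark}
For comparison we also consider the \emph{increment variant}, in which the dual update of the server is replaced by
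\begin{equation}\label{inc}
v_{k+1}=v_k+\frac1n\sum_{i\in\mathcal S_k}Q_v(v^{(i)}_{k+1}-v_k).
\end{equation}
Compressing the dual increment is the idea of \cite{RandProx}; see also \cite{DIANA,Chraibi}.
\end{remark}

\section{Convergence Analysis}\label{sec:analysis}
Let $\F_k$ be the history before round $k$ and $\E_k=\E[\,\cdot\mid\F_k]$. For a positive semidefinite $S$ put $\nm w_S^2=\ip w{Sw}$. The letters $c,C$ denote positive constants that do not depend on $k$ and may change from line to line.

\begin{assumption}\label{as:f}
The function $f$ is $\mu$-strongly convex and $\nabla f$ is $\frac1\beta$-Lipschitz. There is a pair $(x^*,v^*)$ with $\nabla f(x^*)+B^Tv^*=0$ and $v^*\in\partial g(Bx^*)$.
\end{assumption}

\begin{assumption}\label{as:noise}
For a uniformly random client $i$ and mini-batch, the centered vector $\xi=\tilde\nabla f^{(i)}(x)-\nabla f(x)$ satisfies $\E\nm\xi^2\le\sigma^2$ for all $x$.
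\end{assumption}

\begin{assumption}\label{as:Q}
The quantizers are unbiased and use fresh randomness at each call. They satisfy $\E\nm{Q_x(y)-y}^2\le q_x\nm y^2$ and $\E\nm{Q_v(y)-y}^2\le q_v\nm y^2$.
\end{assumption}

\begin{assumption}\label{as:step}
We have $\gamma_k\to0$, and there is $0<\kappa<\mu$ such that $0\le\gamma_{k+1}^{-1}-\gamma_k^{-1}\le\kappa$ for all large $k$.
\end{assumption}

Assumptions \ref{as:f}--\ref{as:Q} are the setting of \cite{FPDFP} without the bound on the dual iterates. The constant $\sigma^2$ covers both sampling noise and heterogeneity. Assumption \ref{as:step} holds for the step size $\gamma_k=2/(D_1k+1)$, $0<D_1<2\mu$, of \cite{FPDFP}. It also holds for $\gamma_k=\gamma_0(k+1)^{-a}$ with $0<a<1$. Put
\[
A=\sqrt\lambda B,\quad T=AA^T,\quad M=I-T,\quad t_0=\rho_{\min}(T),\quad t_1=\rho_{\max}(T),\quad \omega_x=\frac{q_x}n,\quad\omega_v=\frac{q_v}n .
\]
Thus $0\le t_0\le t_1\le1$. Convergence is governed by the matrix
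\begin{equation}\label{H}
H=(4-2t_0)T-T^2-(2+t_1-2t_0)\,\omega_xT-2(1-t_0)^2\omega_vI .
\end{equation}
We work with the variables
\[
h_k=\nabla f(x_k)-\nabla f(x^*),\quad u_k=\frac{x_k-x^*}{\gamma_k}-h_k,\quad w_k=\frac{v_k-v^*}{\sqrt\lambda},\quad p_k=Au_k+Mw_k,\quad \bar w_k=\E_kw_{k+1}.
\]
Since $Bx^*\in\partial g^*(v^*)$, the convex function $\psi(w)=g^*(v^*+\sqrt\lambda w)-g^*(v^*)-\ip{Ax^*}w$ is nonnegative and vanishes at $0$. Define
\[
\Psi_k(p)=\max_w\big\{\ip pw-\tfrac12\nm w^2-\psi(w)/\gamma_k\big\}.
\]
This is the Moreau envelope of $(\psi/\gamma_k)^*$. It is convex, and $\nabla\Psi_k=\Prox_{\psi/\gamma_k}$ is firmly nonexpansive \cite{BC}. Moreover $\nabla\Psi_k(0)=0$ and $0\le\Psi_k\le\frac12\nm\cdot^2$, and $\Psi_{k+1}\le\Psi_k$ for large $k$. For parameters $\alpha>1-t_0$ and $0<\theta<1$, our Lyapunov function is
\begin{equation}\label{L}
L_k=2\alpha\big(\nm{u_k}^2+\nm{w_k}_M^2\big)+2\theta\Psi_k(p_k)-\nm{Mw_k}^2\ \ge\ 2\alpha\nm{u_k}^2 .
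\end{equation}
The key estimate is the following lemma, proved in Appendix B.

\begin{lemma}\label{lem:key}
Suppose Assumptions \ref{as:f}--\ref{as:step} hold, and let $\eps>0$. There are $\alpha,\theta,c,C,K_0$, none depending on $g$, such that for $k\ge K_0$
\[
\E_kL_{k+1}\le(1-c\gamma_k)L_k-\ip{\bar w_k}{(H-\eps I)\bar w_k}+C(\sigma^2+\nm{v^*}^2).
\]
\end{lemma}

We also use two classical facts.

\begin{lemma}[Robbins--Siegmund \cite{RS}; L\'evy, see \cite{Durrett}]\label{lem:classic}
\leavevmode
\begin{enumerate}
\item[(i)] Let $Y_k,Z_k,b_k,b'_k\ge0$ be adapted, with $\E_kY_{k+1}\le(1+b_k)Y_k+b'_k-Z_k$. Almost surely on the event $\sum_k(b_k+b'_k)<\infty$, the sequence $Y_k$ has a finite limit and $\sum_kZ_k<\infty$.
\item[(ii)] Let $\mathcal E_k\in\F_{k+1}$. Almost surely, infinitely many $\mathcal E_k$ occur if and only if $\sum_k\Pr(\mathcal E_k\mid\F_k)=\infty$.
\end{enumerate}
\end{lemma}

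\begin{theorem}\label{thm:conv}
Suppose Assumptions \ref{as:f}--\ref{as:step} hold, and $\ip v{Hv}>0$ for every nonzero $v$ in the recession cone of $\overline{\dom g^*}$. Then
\[
\E\nm{x_k-x^*}^2\le C\gamma_k ,
\]
and $x_k\to x^*$ almost surely if $\sum_k\gamma_k^2<\infty$. If $H$ is positive definite, this holds for every proper closed convex $g$, and $C$ depends on $g$ only through $\nm{x_0-x^*}$ and $\nm{v^*}$.
\end{theorem}

\begin{proof}
Every limit direction of a sequence tending to infinity in the convex set $\dom\psi$ lies in the recession cone above. By compactness of the unit sphere, there are $\eps>0$ and $C_g\ge0$ with $\ip w{(H-\eps I)w}\ge-C_g$ on $\dom\psi$. If $H$ is positive definite, we take $\eps=\rho_{\min}(H)$ and $C_g=0$.

The vector $\E_kv_{k+1}$ is a finite convex combination of points of $\dom g^*$, so $\bar w_k\in\dom\psi$. Lemma \ref{lem:key} therefore gives
\begin{equation}\label{rec}
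\E_kL_{k+1}\le(1-c\gamma_k)L_k+C,\qquad k\ge K_0 .
\end{equation}
Increase $K_0$ so that from $K_0$ on, $\gamma_k$ is nonincreasing and at most $\min\{1/c,\beta/2\}$. By \eqref{local} and $\nm{\nabla\Psi_k(p)}\le\nm p$, the second moments in the first $K_0$ rounds are bounded by constants that depend on $g$ only as stated. Choose $C'\ge C/c$ with $\E L_{K_0}\le C'/\gamma_{K_0}$. By induction, \eqref{rec} gives $\E L_k\le C'/\gamma_k$ for all $k\ge K_0$.

Since $\gamma_k\le\beta/2$, we have $\nm{x_k-x^*}\le2\gamma_k\nm{u_k}$. By \eqref{L}, $\nm{x_k-x^*}^2\le2\gamma_k^2L_k/\alpha$, which gives the rate. Finally, $\E_k[\gamma_{k+1}^2L_{k+1}]\le\gamma_k^2L_k+C\gamma_k^2$. If $\sum_k\gamma_k^2<\infty$, then $\gamma_k^2L_k$ converges almost surely by Lemma \ref{lem:classic}(i). The limit is zero by Fatou's lemma.
\end{proof}

The condition on $H$ is vacuous when $\dom g^*$ is bounded. This agrees with the absence of a threshold in the theorems of \cite{FPDFP}. We now show that in general it is needed. The \emph{Bernoulli quantizer} with parameter $q$ returns $(1+q)y$ with probability $1/(1+q)$ and $0$ otherwise. It satisfies Assumption \ref{as:Q} with equality.

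\begin{theorem}\label{thm:sharp}
Let the step sizes satisfy Assumption \ref{as:step}, and let $t>0$ be an eigenvalue of $T$ with
\[
\Gamma:=2(1-t)^2\omega_v+t(2-t)\,\omega_x-t(4-3t)>0 .
\]
Use Bernoulli quantizers, and let $g$ be the indicator function of $\{0\}$. Then there are a quadratic $f$ satisfying Assumptions \ref{as:f} and \ref{as:noise} with $\sigma=0$, and an initial point, such that
\[
\limsup_{k\to\infty}\big(\E\nm{x_k-x^*}^2\big)^{1/k}>1 .
\]
\end{theorem}

\begin{proof}
Let every loss be $\frac\mu2\nm x^2$, with $\mu$ increased slightly if necessary so that $\mu\gamma_k\ne1$ for all $k$. Then $x^*=0$, and we take $v^*=0$, so that $\psi=0$. Let $v_0=0$ and let $x_0$ be a unit right singular vector of $A$ for the singular value $\sqrt t$. All iterates are multiples of this singular pair, and we identify them with scalars.

We have $u_k=(\gamma_k^{-1}-\mu)x_k$, and \eqref{local} gives
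\begin{equation}\label{scalar}
u_{k+1}=\varrho_k(u_k-\sqrt t\,p_k+\eta_k),\qquad p_{k+1}=\sqrt t\,u_{k+1}+(1-t)(p_k+\zeta_k).
\end{equation}
Here $\varrho_k=\gamma_k(\gamma_{k+1}^{-1}-\mu)=1+O(\gamma_k)$ is nonzero. Given $\F_k$, the quantization errors $\eta_k,\zeta_k$ are independent and centered, with
\[
\E_k\eta_k^2=\omega_x(\mu x_k+\sqrt t\,p_k)^2,\qquad \E_k\zeta_k^2=\omega_vp_k^2 .
\]
If $t=1$, then $p_k=u_k$ and $\E x_{k+1}^2=\omega_x\E x_k^2$, while $\Gamma>0$ means $\omega_x>1$. So let $t<1$.

The form $S(u,p)=(2-t)u^2-2\sqrt t\,up+2p^2$ is positive definite. Expanding gives
\[
S\big(u-\sqrt t\,p,\ \sqrt t\,u+(1-2t)p\big)=S(u,p)-t(4-3t)p^2 .
\]
Also $S(1,\sqrt t)=2-t$ and $S(0,1-t)=2(1-t)^2$. Put $S_k=S(u_k,p_k)$. Since $x_k=O(\gamma_k)u_k$, it follows from \eqref{scalar} that
\[
\E_kS_{k+1}\ge(1-C\gamma_k)S_k+\Gamma p_k^2,\qquad
\E_kp_{k+1}^2\ge\big(\sqrt t\,u_k+(1-2t)p_k\big)^2-C\gamma_kS_k
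\]
for large $k$. The form $p^2+(\sqrt t\,u+(1-2t)p)^2$ is positive definite. Hence $\E S_{k+2}\ge(1+c)\E S_k$ for large $k$.

The mean of $(u_k,p_k)$ follows a linear recursion with determinant $\varrho_k(1-t)\ne0$, and $u_0\neq0$. So $\E S_k$ is never zero, and it grows exponentially. Finally, $\sqrt t\,p_k=u_k-\E_ku_{k+1}/\varrho_k$ gives $\E S_k\le C\gamma_k^{-2}\,\E[x_k^2+x_{k+1}^2]$, and $\gamma_k^{-1}=O(k)$.
\end{proof}

Fix $B$, $\lambda$, $n$, $q_x$ and $q_v$. We say that FPDFP \emph{converges universally} if $\E\nm{x_k-x^*}^2\to0$ whenever Assumptions \ref{as:f}--\ref{as:step} hold. A parameter value is a \emph{threshold} if universal convergence holds below it and fails above it.

\begin{corollary}\label{cor:threshold}
Let $B$ have full row rank.
\begin{enumerate}
\item[(i)] If $q_x=0$ and $t_0<1$, the threshold for $q_v/n$ is $\dfrac{t_0(4-3t_0)}{2(1-t_0)^2}$.
\item[(ii)] If $q_x=q_v=q$ and $t_0=t_1$, the threshold for $q/n$ is $\dfrac{t_0(4-3t_0)}{2-2t_0+t_0^2}$. For $B=I$ and $\lambda=1$ it equals $1$.
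\item[(iii)] If $q_x=q_v=q$ and $t_0\le\frac13$, the threshold for $q/n$ lies between
\[
\frac{t_0(4-3t_0)}{2-t_0}\qquad\text{and}\qquad\frac{t_0(4-3t_0)}{2-2t_0+t_0^2}.
\]
These bounds differ by a factor of at most $1+t_0/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds are Theorem \ref{thm:sharp} with $t=t_0$. For the lower bounds we check that $H$ is positive definite. By \eqref{H}, $H=P(T)$ for a concave quadratic polynomial $P$. In (i), $P$ is increasing on $[t_0,1]$ and $P(t_0)=-\Gamma$. In (ii), $H=-\Gamma I$.

In (iii), replace $t_1$ by $1$, which decreases $P$ on $[0,1]$. Then $P(t_0)=t_0(4-3t_0)-(2-t_0)q/n$. Also $P(1)>0$ when $q/n<\frac35$, because $3(1-t_0)^2\le3-2t_0$. The stated lower bound is at most $\frac35$ for $t_0\le\frac13$. Below it, $P>0$ on $[t_0,1]$ by concavity. The ratio of the two bounds is $1+t_0(1-t_0)/(1+(1-t_0)^2)\le1+t_0/2$.
\end{proof}

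The quadratic estimate \eqref{energy} alone would give the condition $q/n<t_0$, about half of the threshold in (iii). The envelope term in \eqref{L} recovers the other half.

The thresholds vanish as $t_0\to0$. At $t_0=0$ we prove a stronger kind of failure: it occurs almost surely, and for the quantizer $Q_s$ itself. Let $B_j$ be the $j$th row of $B$. Let $J$ be the set of \emph{redundant} indices, those $j$ for which $B_j$ is a linear combination of the other rows.

\begin{assumption}\label{as:red}
The function $g$ is the indicator function of a point $b$ in the range of $B$. No row of $B$ vanishes, and $t_1<1$. We have $Q_v=Q_s$, and $Q_x$ is a low precision quantizer or the identity. There are three mini-batch gradients $G_0,G_1,G_2$ at $x^*$, from any clients, such that four of the numbers
\[
B_j(G_l-G_0),\qquad j\in J,\quad l=1,2,
\]
are linearly independent over $\mathbb Q$.
\end{assumption}

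The last condition keeps the possible dual messages from all lying on the quantization grid. It does not depend on $s$. As soon as two redundant rows are not parallel, it holds for Lebesgue almost every triple $(G_0,G_1,G_2)$. Under Assumption \ref{as:red} the dual step is affine:
\begin{equation}\label{ak}
v^{(i)}_{k+1}=a_k-\lambda B\tilde\nabla f^{(i)}(x_k),\qquad a_k=\frac\lambda{\gamma_k}B(x_k-x^*)+Mv_k .
\end{equation}
Put $R_k=1+\nm{a_k}$. The next two lemmas are proved in Appendix C. The first says that, if $x_k$ stays near $x^*$, the dual messages reach size $1/\gamma_k$ infinitely often. The second says that messages of this size displace the primal variable.

\begin{lemma}\label{lem:grow}
Suppose Assumptions \ref{as:f}, \ref{as:step} and \ref{as:red} hold. There is $\eps_0\in(0,1]$ such that, almost surely, $\max\{\nm{x_k-x^*},\gamma_kR_k\}>\eps_0$ for infinitely many $k$.
\end{lemma}

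\begin{lemma}\label{lem:transfer}
Under the same assumptions there is $C_1\ge1$ with the following property. For each $\eps\in(0,1]$, we have $\limsup_k\gamma_kR_k\le C_1\eps$ almost surely on the event
\[
\Omega_\eps=\{\nm{x_k-x^*}\le\eps\text{ for all large }k\}.
\]
\end{lemma}

\begin{theorem}\label{thm:fail}
Suppose Assumptions \ref{as:f}, \ref{as:step} and \ref{as:red} hold. For every level $s$ and every participation number $n$ there is $\eps>0$ such that, from every initial point,
\[
\Pr\big(\nm{x_k-x^*}>\eps\text{ for infinitely many }k\big)=1 .
\]
\end{theorem}

\begin{proof}
The constants of the two lemmas do not depend on the initial point. Take $\eps=\eps_0/(2C_1)$. By Lemma \ref{lem:transfer}, almost surely on $\Omega_\eps$ we have $\max\{\nm{x_k-x^*},\gamma_kR_k\}\le\eps_0$ for all large $k$. By Lemma \ref{lem:grow}, $\Pr(\Omega_\eps)=0$.
\end{proof}

\begin{corollary}
Let the rows of $B$ be nonzero and pairwise nonparallel. Let $t_1<1$, $N\ge3$ and $\gamma_k=2/(D_1k+1)$ with $0<D_1<2\mu$. The following are equivalent.
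\begin{enumerate}
\item[(a)] For some $s$, FPDFP with $Q_x=Q_v=Q_s$ converges to $x^*$ almost surely for all $f$ and $g$ satisfying Assumptions \ref{as:f} and \ref{as:noise}.
\item[(b)] The matrix $B$ has full row rank.
\end{enumerate}
\end{corollary}

\begin{proof}
If $t_0>0$, then $H$ is positive definite for large $s$ by \eqref{Qs}, and Theorem \ref{thm:conv} applies. If $t_0=0$, there are two nonparallel redundant rows. Theorem \ref{thm:fail} then applies with $b=0$ and $f^{(i)}(x)=\frac\mu2\nm{x-y_i}^2$, for almost all $y_1,\dots,y_N$.
\end{proof}

The last result, proved in Appendix B, confirms that the cause is the quantization of $v$ rather than of its increment.

\begin{proposition}\label{prop:inc}
Suppose Assumptions \ref{as:f}--\ref{as:Q} hold, and $\gamma_k=2/(D_1k+1)$ with $0<D_1<2\mu$. Let $\omega_x<1$ and $\omega_v\le1-t_1$. Then for every $B$ and $g$, the variant \eqref{inc} satisfies $\E\nm{x_k-x^*}^2=O(1/k)$, and $x_k\to x^*$ almost surely.
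\end{proposition}

\section{Examples}\label{sec:ex}
All examples are analytic. They use the step size of \cite{FPDFP}.

\subsection{One Redundant Constraint}
Let $d=N=n=3$, $\lambda=\frac15$ and $Q_x=Q_v=Q_s$. Let $f^{(i)}(x)=\frac12\nm{x-y_i}^2$ with
\[
y_1=(0,0,0),\qquad y_2=(1,0,\sqrt2),\qquad y_3=(\sqrt3,0,\sqrt5).
\]
We require the three entries of $x$ to be equal. This can be written as $Bx=0$ with either
\[
B=\begin{pmatrix}1&-1&0\\0&1&-1\end{pmatrix}\qquad\text{or}\qquad B=\begin{pmatrix}1&-1&0\\0&1&-1\\-1&0&1\end{pmatrix}.
\]
For the first matrix $t_0=\frac15$. By \eqref{Qs} we may take $q/n=\frac14$, which is below the lower bound $\frac{17}{45}$ of Corollary \ref{cor:threshold}(iii). So \emph{for every $s\ge1$} FPDFP converges almost surely, with mean square error $O(1/k)$.

For the second matrix $t_1=\frac35$. Assumption \ref{as:red} holds because $1,\sqrt2,\sqrt3,\sqrt5$ are independent over $\mathbb Q$. So \emph{for every $s\ge1$} FPDFP converges to $x^*$ with probability zero. With generic data the same failure occurs for the incidence matrix of any simple graph with a cycle. This includes the discrete gradient of a two or three dimensional image.

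The failure also has a consequence within the bounded dual setting of \cite{FPDFP}. Keep the second matrix and replace the constraint by the penalty $\nu\nm{Bx}_1$, which has the same minimizer for large $\nu$. Up to any fixed round the constrained run takes finitely many values. It therefore coincides with the penalized run up to that round once $\nu$ is large. Hence, for every $K$,
\[
\lim_{\nu\to\infty}\Pr\Big(\sup_{k\ge K}\nm{x_k-x^*}>\eps\Big)=1 .
\]
For the first matrix, in contrast, the bound of Theorem \ref{thm:conv} is uniform over large $\nu$.

\subsection{The Threshold for the Low Precision Quantizer}
The constant in Corollary \ref{cor:threshold} is not an artifact of the Bernoulli quantizer. Let $d=m=4$, $\lambda=1$ and $B=U\operatorname{diag}(\sqrt t,1,1,1)$, where $0<t<1$ and $U$ is orthogonal with first column $e=\frac12(1,1,1,1)^T$. Then $M=(1-t)ee^T$. Let $Q_x=Q_v=Q_s$ with $s$ odd, and put
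\[
\chi=\frac{(1-t)^2}{2t(4-3t)} .
\]
We claim that FPDFP converges for every $g$ if $ns^2>\chi+1$, and can diverge exponentially in mean square if $ns^2<\chi$.

The estimate of Lemma \ref{lem:key} uses $q_v$ only through the bound $\E\nm{Q_v(y)-y}_M^2\le(1-t_0)q_v\nm y^2$. By \eqref{Qs}, this holds here with $q_v=1/(4s^2)$, and we may take $q_x=1/s^2$. Then $H$ is positive definite if
\[
ns^2>\chi+\frac{3-2t}{4-3t}\qquad\text{and}\qquad ns^2>\frac{(1-t)^2}{2(3-2t)}+1 .
\]
Both right sides are at most $\chi+1$, which proves the first claim.

For the second, run the problem of Theorem \ref{thm:sharp} from the first coordinate vector. Every primal message lies on the first coordinate axis, where $Q_s$ is exact. Every dual message equals $p_ke$ before quantization, and $\pi_j(\pm e)=\frac12$. Only $\ip e{v_{k+1}}$ affects the next round, and its conditional variance is $p_k^2/(4ns^2)$. So \eqref{scalar} holds with $\omega_x=0$ and $\omega_v=1/(4ns^2)$. For these values $\Gamma>0$ exactly when $ns^2<\chi$.

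\subsection{Constrained Total Variation}
Add a closed convex constraint on $x$, such as nonnegativity, to a total variation model. Then $B=[\nabla;I]$, so $t_0=0$, and $\dom g^*$ is unbounded. Its recession directions have the form $v=(0,y)$, and $\ip v{Tv}=\lambda\nm v^2$ for such $v$. Since $H\succeq3(1-\omega_x)T-2\omega_vI$, the condition of Theorem \ref{thm:conv} holds whenever $2\omega_v<3\lambda(1-\omega_x)$.

\section{Conclusion}
Without a bound on the dual iterates, FPDFP has a quantization threshold of about $q/n=2\lambda\rho_{\min}(BB^T)$ for ill-conditioned $B$. Below it the method converges for every closed convex $g$. With redundant linear constraints and generic data it fails almost surely at every precision.

Some questions remain. When both messages are quantized and $t_0<t_1$, our two bounds do not coincide exactly. The thresholds concern mean square convergence and the worst quantizer of a given variance. We have not determined the almost sure threshold for $B$ of full row rank. Finally, Theorem \ref{thm:fail} is qualitative: we do not estimate how $\eps$ depends on $s$ and $n$.

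\section{Appendix}\label{sec:app}

\subsection{Appendix A}
This part collects the estimates for one round, under Assumptions \ref{as:f}--\ref{as:step}. Let $\xi^{(i)}=\tilde\nabla f^{(i)}(x_k)-\nabla f(x_k)$. Since $\nabla f(x^*)=-B^Tv^*$, the argument of the proximity operator in Algorithm \ref{alg} equals
\[
v^*+\tfrac\lambda{\gamma_k}Bx^*+\sqrt\lambda\,(p_k-A\xi^{(i)}).
\]
Substitute $v=v^*+\sqrt\lambda w$ in the minimization that defines this operator. Up to a constant, the objective becomes $\lambda\big(\psi(w)/\gamma_k+\frac12\nm{w-p_k+A\xi^{(i)}}^2\big)$. With $w(\xi)=\nabla\Psi_k(p_k-A\xi)$ we obtain
\begin{equation}\label{local}
\frac{v^{(i)}_{k+1}-v^*}{\sqrt\lambda}=w(\xi^{(i)}),\qquad
\frac{x^{(i)}_{k+1}-x_k}{\gamma_k}=-h_k-\xi^{(i)}-A^Tw(\xi^{(i)}).
\end{equation}
Let $\xi$ be as in Assumption \ref{as:noise} with $x=x_k$, and let $\E_\xi$ denote the average over $\xi$. Then $\bar w_k=\E_\xi w(\xi)$. Since $w(\cdot)$ is nonexpansive, $\E_\xi\nm{w(\xi)-\bar w_k}^2\le\sigma^2$. Put $\delta_k=\bar w_k-w_k$, and define $\tilde u_k,\eta_k,\zeta_k$ by
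\begin{equation}\label{global}
\tilde u_k=\frac{x_{k+1}-x^*}{\gamma_k}=u_k-A^T\bar w_k+\eta_k,\qquad w_{k+1}=\bar w_k+\zeta_k .
\end{equation}
Then $\E_k\eta_k=0$ and $\E_k\zeta_k=0$. In particular
\begin{equation}\label{ulow}
\E_k\nm{\tilde u_k}^2\ge\nm{u_k-A^T\bar w_k}^2\ge\tfrac12\nm{u_k}^2-\nm{\bar w_k}_T^2 .
\end{equation}
For $\gamma\le\beta$ the map $I-\gamma\nabla f$ is $(1-\mu\gamma)$-Lipschitz. By Assumption \ref{as:step}, for large $k$ we therefore have
\begin{equation}\label{grad}
\nm{u_{k+1}}\le\big(1-(\mu-\kappa)\gamma_k\big)\nm{\tilde u_k},\qquad
\nm{u_{k+1}-\tilde u_k}\le C\gamma_k\nm{\tilde u_k},\qquad
\nm{h_k}\le C\gamma_k\nm{u_k}.
\end{equation}
We use Young's inequality in the form
\begin{equation}\label{young}
\theta\nm{y+r}^2\le\nm y^2+\tfrac\theta{1-\theta}\nm r^2,\qquad0<\theta<1 .
\end{equation}

\begin{lemma}\label{lem:var}
We have $|\E_k\ip{A\eta_k}{M\zeta_k}|\le2\sigma^2$ and
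\[
\E_k\nm{\eta_k}^2\le\omega_x\nm{h_k+A^T\bar w_k}^2+C\sigma^2,\qquad
\E_k\nm{\zeta_k}_M^2\le(1-t_0)\,\omega_v\nm{\bar w_k+v^*/\sqrt\lambda}^2+C\sigma^2 .
\]
\end{lemma}

\begin{proof}
Write $\eta_k=\eta'+\eta''$ and $\zeta_k=\zeta'+\zeta''$, where $\eta',\zeta'$ are the errors that would arise without quantization. Each client is selected with probability $n/N$. By Jensen's inequality, $\E_k\nm{\zeta'}^2\le\sigma^2$ and $\E_k\nm{\eta'}^2\le4\sigma^2$.

Given the clients and mini-batches, the $2n$ quantization errors are centered and independent. So the cross terms involving $\eta''$ or $\zeta''$ have mean zero, which gives the first bound. By \eqref{local} and Assumption \ref{as:Q},
\[
\E_k\nm{\eta''}^2\le\omega_x\E_\xi\nm{h_k+\xi+A^Tw(\xi)}^2,\qquad
\E_k\nm{\zeta''}_M^2\le(1-t_0)\,\omega_v\E_\xi\nm{w(\xi)+v^*/\sqrt\lambda}^2 .
\]
Splitting each second moment into squared mean and variance gives the other two bounds.
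\end{proof}

The first estimate in the next lemma is a form of the usual PDFP inequality \cite{PDFP,SPDFP,FPDFP}, with its dissipation terms kept. The second converts the dissipation in $\delta_k$ into dissipation in $\bar w_k$.

\begin{lemma}
For $0<\theta<1$ and large $k$,
\begin{equation}\label{energy}
\E_k\big[\nm{\tilde u_k}^2+\nm{w_{k+1}}_M^2\big]\le\nm{u_k}^2+\nm{w_k}_M^2-\nm{\delta_k}_M^2-\nm{\bar w_k}_T^2+\E_k\big[\nm{\eta_k}^2+\nm{\zeta_k}_M^2\big]+\tfrac12\sigma^2
\end{equation}
and
\begin{equation}\label{env}
\begin{aligned}
\E_k\big[2\theta\Psi_{k+1}(p_{k+1})-\nm{Mw_{k+1}}^2\big]\le{}&2\theta\Psi_k(p_k)-\nm{Mw_k}^2-\theta\nm{\bar w_k}^2+\nm{M\bar w_k}^2\\
&+2\nm{M\delta_k}^2+t_1\E_k\nm{\eta_k}^2+C\gamma_k^2\,\E_k\nm{\tilde u_k}^2+C\sigma^2 .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Firm nonexpansiveness and $\nabla\Psi_k(0)=0$ give $\nm{w(\xi)}^2\le\ip{w(\xi)}{p_k-A\xi}$. Averaging over $\xi$, we get
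\[
\ip{\bar w_k}{p_k}-\nm{\bar w_k}^2\ge\E_\xi\big[\nm{w(\xi)-\bar w_k}^2+\ip{w(\xi)-\bar w_k}{A\xi}\big]\ge-\tfrac14\sigma^2 .
\]
Since $Au_k=p_k-Mw_k$ and $T+M=I$,
\begin{align*}
\nm{u_k-A^T\bar w_k}^2+\nm{\bar w_k}_M^2&=\nm{u_k}^2-2\ip{\bar w_k}{p_k}+2\ip{\bar w_k}{Mw_k}+\nm{\bar w_k}^2\\
&\le\nm{u_k}^2+2\ip{\bar w_k}{Mw_k}-\nm{\bar w_k}^2+\tfrac12\sigma^2\\
&=\nm{u_k}^2+\nm{w_k}_M^2-\nm{\delta_k}_M^2-\nm{\bar w_k}_T^2+\tfrac12\sigma^2 .
\end{align*}
Together with \eqref{global}, this proves \eqref{energy}.

For \eqref{env}, fix $p\in\R^m$. Since $\nabla\Psi_k$ is $1$-Lipschitz,
\[
\Psi_k(p-A\xi)\le\Psi_k(p_k-A\xi)+\ip{w(\xi)}{p-p_k}+\tfrac12\nm{p-p_k}^2 .
\]
Average over $\xi$. Convexity gives $\E_\xi\Psi_k(p-A\xi)\ge\Psi_k(p)$, and smoothness gives $\E_\xi\Psi_k(p_k-A\xi)\le\Psi_k(p_k)+\frac12\sigma^2$. As $\Psi_{k+1}\le\Psi_k$, we obtain
\begin{equation}\label{desc}
2\Psi_{k+1}(p)\le2\Psi_k(p_k)-\nm{\bar w_k}^2+\nm{\bar w_k+p-p_k}^2+\sigma^2 .
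\end{equation}
This holds for every $p$, so it holds for $p=p_{k+1}$. By \eqref{global},
\[
\bar w_k+p_{k+1}-p_k=M(\bar w_k+\delta_k)+A\eta_k+M\zeta_k+r_k,\qquad r_k=A(u_{k+1}-\tilde u_k).
\]
By \eqref{young}, \eqref{grad} and the first bound of Lemma \ref{lem:var},
\[
\theta\,\E_k\nm{\bar w_k+p_{k+1}-p_k}^2\le\nm{M(\bar w_k+\delta_k)}^2+\E_k\nm{M\zeta_k}^2+t_1\E_k\nm{\eta_k}^2+C\gamma_k^2\,\E_k\nm{\tilde u_k}^2+C\sigma^2 .
\]
Insert this into $\theta$ times \eqref{desc}. Then \eqref{env} follows from the identities
\[
\nm{M(\bar w_k+\delta_k)}^2=2\nm{M\bar w_k}^2+2\nm{M\delta_k}^2-\nm{Mw_k}^2,\qquad
\E_k\nm{M\zeta_k}^2=\E_k\nm{Mw_{k+1}}^2-\nm{M\bar w_k}^2 .\qedhere
\]
\end{proof}

\subsection{Appendix B}

\begin{proof}[Proof of Lemma \ref{lem:key}]
By Lemma \ref{lem:var}, \eqref{young} and \eqref{grad}, for large $k$
\begin{equation}\label{var2}
\begin{aligned}
\E_k\nm{\eta_k}^2&\le\theta^{-1}\omega_x\nm{\bar w_k}_T^2+C\gamma_k^2\nm{u_k}^2+C\sigma^2,\\
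\E_k\nm{\zeta_k}_M^2&\le\theta^{-1}(1-t_0)\,\omega_v\nm{\bar w_k}^2+C(\sigma^2+\nm{v^*}^2).
\end{aligned}
\end{equation}
Add $2\alpha$ times \eqref{energy} to \eqref{env}. Use \eqref{var2}, the first bound in \eqref{grad}, and $\nm{M\delta_k}^2\le(1-t_0)\nm{\delta_k}_M^2$. This gives
\begin{align*}
\E_kL_{k+1}\le{}&L_k-\ip{\bar w_k}{H_{\alpha,\theta}\bar w_k}-2(\alpha-1+t_0)\nm{\delta_k}_M^2\\
&-(c\gamma_k-C\gamma_k^2)\,\E_k\nm{\tilde u_k}^2+C\gamma_k^2\nm{u_k}^2+C(\sigma^2+\nm{v^*}^2),
\end{align*}
where
\[
H_{\alpha,\theta}=2\alpha T+\theta I-M^2-\theta^{-1}\big((2\alpha+t_1)\,\omega_xT+2\alpha(1-t_0)\,\omega_vI\big).
\]
Since $I-M^2=2T-T^2$, we have $H_{1-t_0,1}=H$. Fix $\alpha>1-t_0$ and $\theta<1$ with $H_{\alpha,\theta}\succeq H-\frac\eps2I$. By \eqref{ulow}, for large $k$,
\[
\E_kL_{k+1}\le L_k-\ip{\bar w_k}{(H-\eps I)\bar w_k}-c\big(\gamma_k\nm{u_k}^2+\nm{\bar w_k}^2+\nm{\delta_k}_M^2\big)+C(\sigma^2+\nm{v^*}^2).
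\]
Finally, $2\Psi_k(p_k)\le\nm{p_k}^2$ and $w_k=\bar w_k-\delta_k$ give $L_k\le C(\nm{u_k}^2+\nm{\bar w_k}^2+\nm{\delta_k}_M^2)$. None of the constants depends on $g$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:inc}]
In Appendix A only the bound on $\zeta_k$ changes. The dual message is now $\sqrt\lambda\,(w(\xi^{(i)})-w_k)$, so
\[
\E_k\nm{\zeta_k}_M^2\le\omega_v\nm{\delta_k}^2+C\sigma^2\le\nm{\delta_k}_M^2+C\sigma^2 .
\]
Let $L'_k=\nm{u_k}^2+\nm{w_k}_M^2$, and take $\omega_x<\theta<1$ in the first line of \eqref{var2}. Then \eqref{energy}, \eqref{grad} and \eqref{ulow} give $\E_kL'_{k+1}\le L'_k+C\sigma^2$ for large $k$. Hence $\E L'_k=O(k)$, and $\E\nm{x_k-x^*}^2\le4\gamma_k^2\,\E L'_k=O(1/k)$. Almost sure convergence follows as in Theorem \ref{thm:conv}.
\end{proof}

\subsection{Appendix C}
Here Assumptions \ref{as:f}, \ref{as:step} and \ref{as:red} hold. Each iterate takes finitely many values, so all expectations are finite. The mini-batch gradients are uniformly bounded on $\nm{x-x^*}\le1$. Constants may depend on $s$ and $n$, but not on $\eps$ or on the initial point.

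Let $\Pi$ be the orthogonal projection onto $\ker B^T$. Its diagonal entry $\Pi_{jj}$ is positive exactly when $j\in J$. Put
\[
z_k=\Pi v_k,\qquad \hat\zeta_k=\frac1n\sum_{i\in\mathcal S_k}\big(Q_s(v^{(i)}_{k+1})-v^{(i)}_{k+1}\big).
\]
By \eqref{ak}, $\Pi v^{(i)}_{k+1}=\Pi a_k=z_k$. So $z_{k+1}=z_k+\Pi\hat\zeta_k$, and $(z_k)$ is a martingale. Write $\pi_{ij}=\pi_j(v^{(i)}_{k+1})$, with $\pi_j(0)=0$. By \eqref{Qs}, its conditional variance is
\begin{equation}\label{V}
V_k:=\E_k\nm{z_{k+1}-z_k}^2=\E_k\sum_{i\in\mathcal S_k}\sum_{j\in J}\frac{\nm{v^{(i)}_{k+1}}^2}{n^2s^2}\,\pi_{ij}(1-\pi_{ij})\,\Pi_{jj}.
\end{equation}

\begin{lemma}\label{lem:V}
There are $\eps_1\in(0,1]$ and $c>0$ such that $V_k\ge cR_k$ whenever $\nm{x_k-x^*}\le\eps_1$.
\end{lemma}

\begin{proof}
We measure the distance of $y\in\R^m$ from its grid by
\[
\Delta(y)=\max_{j\in J}\ \min_{r\in\mathbb Z,\,|r|\le s}\big|y_j-r\nm y/s\big|\ \le\ \nm y .
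\]
Let $\mathcal U\subset\R^J\times\R^J$ consist of all pairs $(\tau_1r_1-\tau_0r_0,\ \tau_2r_2-\tau_0r_0)$ with $\tau_l\in\R$ and $r_l\in\{-s,\dots,s\}^J$. This is a finite union of subspaces, so it is closed. The entries of any point of $\mathcal U$ are integer combinations of three real numbers.

Let $G_l(x)$ be the three mini-batch gradients of Assumption \ref{as:red}, evaluated at $x$. Put
\[
D(x)=\big(B_j(G_l(x)-G_0(x))\big)_{j\in J,\ l=1,2}.
\]
By that assumption $D(x^*)\notin\mathcal U$. By continuity, there is $\eps_1\in(0,1]$ such that $\operatorname{dist}(D(x),\mathcal U)\ge c$ for $\nm{x-x^*}\le\eps_1$.

Suppose $\nm{x_k-x^*}\le\eps_1$, and let $y^l=a_k-\lambda BG_l(x_k)$. The vector $a_k$ cancels in the differences $y^l-y^0$, so $\operatorname{dist}(D(x_k),\mathcal U)\le C\max_l\Delta(y^l)$. Hence one of the three vectors, call it $y$, has $\Delta(y)\ge c$. Also $\nm y\ge\max\{c,\nm{a_k}-C\}$, so $\nm y\ge cR_k$. For the index $j$ that attains $\Delta(y)$,
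\[
\frac{\nm y^2}{s^2}\pi_j(y)(1-\pi_j(y))\ge\frac{\nm y\,\Delta(y)}{2s}\ge cR_k .
\]
The client and mini-batch that produce $y$ are used in round $k$ with probability at least $c$. The claim follows from \eqref{V}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grow}]
Let $\phi(z)=(1+\nm z)\log(1+\nm z)-\nm z$. This function is twice continuously differentiable, with
\[
0\le\phi(z)\le\nm z\log(1+\nm z),\qquad\nabla^2\phi(z)\succeq\frac I{1+\nm z}.
\]
If $\nm{x_k-x^*}\le\eps_1$, then $\nm{z_k}\le R_k-1$, and $\nm{z_{k+1}}\le CR_k$ by \eqref{Qs} and \eqref{ak}. Taylor's formula and Lemma \ref{lem:V} give a constant $c_0>0$ such that in this case
\begin{equation}\label{drift}
\E_k\phi(z_{k+1})\ge\phi(z_k)+c_0,\qquad\E_k\nm{z_{k+1}}^2\ge\nm{z_k}^2+c_0R_k .
\end{equation}
Put $\eps_0=\min\{\eps_1,c_0/(8\kappa)\}$ and $\Lambda=8\kappa/c_0$. For large $k$ define
\[
\ell_k=\frac{\gamma_k}{\log(1/\gamma_k)},\qquad W_k=\ell_k\phi(z_k)+\Lambda\gamma_k^2\nm{z_k}^2\ge0 .
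\]
Assumption \ref{as:step} gives $0\le\gamma_k-\gamma_{k+1}\le\kappa\gamma_k^2$. So for large $k$
\[
0\le\ell_k-\ell_{k+1}\le\frac{2\kappa\gamma_k^2}{\log(1/\gamma_k)},\qquad\gamma_k^2-\gamma_{k+1}^2\le2\kappa\gamma_k^3,\qquad\gamma_{k+1}^2\ge\tfrac12\gamma_k^2 .
\]
Fix a large $K$, and let $\tau$ be the first $k\ge K$ with $\max\{\nm{x_k-x^*},\gamma_kR_k\}>\eps_0$. For $K\le k<\tau$ we have $\phi(z_k)\le R_k\log(1/\gamma_k)$. Then \eqref{drift} gives
\[
\E_kW_{k+1}-W_k\ge c_0\ell_{k+1}+\gamma_k^2R_k\big(\tfrac12\Lambda c_0-2\kappa-2\kappa\Lambda\gamma_kR_k\big)\ge c_0\ell_{k+1}.
\]
For the same $k$ we have $\gamma_k\nm{z_{k+1}}\le C$, and hence $W_{k+1}\le C$. Sum the last display up to the minimum of $\tau$ and a finite horizon, take expectations, and let the horizon tend to infinity. This yields
\[
c_0\,\E\sum_{K\le k<\tau}\ell_{k+1}\le C .
\]
Since $\gamma_k\ge c/k$, we have $\sum_k\ell_k=\infty$. So $\tau<\infty$ almost surely, for every large $K$.
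\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
We bound the components of $a_k$ in the range of $B$ and in $\ker B^T$ separately.

\smallskip\noindent\textbf{i) The range component.}
If $\nm{x_k-x^*}\le1$, then every possible value of $(x_k-x^{(i)}_{k+1})/\gamma_k$ is within $C$ of $B^Ta_k$. Suppose also that $\gamma_k\nm{B^Ta_k}>4\eps$ and that $k$ is large, depending on $\eps$. Then
\[
X=\frac{\ip{x_k-x_{k+1}}{B^Ta_k}}{\gamma_k\nm{B^Ta_k}^2}
\]
satisfies $\E_kX\ge\frac34$, and $X\le C$ by \eqref{Qs}. So $X\ge\frac12$ with conditional probability at least $1/(4C)$. In that case $\nm{x_{k+1}-x_k}>2\eps$, which happens only finitely often on $\Omega_\eps$.

By Lemma \ref{lem:classic}(ii), almost surely on $\Omega_\eps$ we have $\gamma_k\nm{B^Ta_k}\le4\eps$ for large $k$. Hence $\gamma_k\nm{a_k-z_k}\le C\eps$. By \eqref{ak},
\[
(I-\lambda B^TB)B^Tv_k=B^Ta_k-\tfrac\lambda{\gamma_k}B^TB(x_k-x^*).
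\]
As $t_1<1$, this also gives $\gamma_k\nm{B^Tv_k}\le C\eps$. Moreover $\nm{\hat\zeta_k-v_{k+1}+a_k}\le C$ and $\gamma_k/\gamma_{k+1}\to1$. So there is $C_2$ such that, almost surely on $\Omega_\eps$, both of the following hold for all large $k$:
\begin{itemize}
\item the event $\mathcal A_k\in\F_k$ that every possible value $y$ of $v^{(i)}_{k+1}$, for every $i$, satisfies $\gamma_k\nm{y-z_k}\le C_2\eps$;
\item the bound $\gamma_k\nm{B^T\hat\zeta_k}\le C_2\eps$.
\end{itemize}
Let $P_k=\Pr(\gamma_k\nm{B^T\hat\zeta_k}>C_2\eps\mid\F_k)$. By Lemma \ref{lem:classic}(ii), $\sum_kP_k<\infty$ almost surely on $\Omega_\eps$.

\smallskip\noindent\textbf{ii) The kernel component.}
Put $C_3=C_2\max\{1,2ns/\min_j\nm{B_j}\}$ and $C_4=\sqrt m\,(C_2+C_3)$. Suppose that $\mathcal A_k$ holds. There are two cases.

If $\gamma_k\nm{z_k}\le C_3\eps$, then $\gamma_k\nm{z_{k+1}}\le C_4\eps$ surely, by \eqref{Qs}.

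If $\gamma_k\nm{z_k}>C_3\eps$, then $\nm{z_k}\le\nm{v^{(i)}_{k+1}}\le2\nm{z_k}$. Condition on the clients, the mini-batches, and all dual roundings except that of entry $j$ by client $i$. If $\pi_{ij}\ne0$, the two remaining outcomes give values of $\gamma_kB^T\hat\zeta_k$ at distance at least $\gamma_k\nm{z_k}\nm{B_j}/(ns)>2C_2\eps$. One of them has norm above $C_2\eps$, and each has probability at least $\pi_{ij}(1-\pi_{ij})$. Therefore $P_k\ge\E_k\max_{i,j}\pi_{ij}(1-\pi_{ij})$, and \eqref{V} gives
\[
V_k\le C\nm{z_k}^2P_k .
\]

Let $\Phi(y)=\max\{\nm y-C_4\eps,0\}^2$ and $Y_k=\Phi(\gamma_kz_k)$. The function $\Phi$ is convex, vanishes at $0$, and has a $2$-Lipschitz gradient. Thus $Y_{k+1}\le\frac{\gamma_{k+1}}{\gamma_k}\Phi(\gamma_kz_{k+1})$ for large $k$. In the first case the right side is zero. In the second case
\[
\E_k\Phi(\gamma_kz_{k+1})\le Y_k+\gamma_k^2V_k\le Y_k+CP_k(1+Y_k).
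\]
Including the complement of $\mathcal A_k$, we get for all large $k$
\[
\E_kY_{k+1}\le(1+CP_k)Y_k+CP_k+\mathbf 1_{\mathcal A_k^c}\,\E_kY_{k+1}-\Big(1-\frac{\gamma_{k+1}}{\gamma_k}\Big)Y_k .
\]
Almost surely on $\Omega_\eps$, the $P_k$ are summable and the indicator is eventually zero. By Lemma \ref{lem:classic}(i), $Y_k$ then converges and $\sum_k(1-\gamma_{k+1}/\gamma_k)Y_k<\infty$. Since $\gamma_k\to0$, we have $\sum_k(1-\gamma_{k+1}/\gamma_k)=\infty$. So $Y_k\to0$, that is, $\limsup_k\gamma_k\nm{z_k}\le C_4\eps$. Together with the bound on $\gamma_k\nm{a_k-z_k}$ from part i), this proves the lemma.
\end{proof}

\end{document}
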